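\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Profit Maximization for Social Network Providers:\\
Polylogarithmic Guarantees on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A social network provider that runs a viral campaign is paid for the users it
activates and pays for the traffic they generate. Tang, Tang and Yuan modeled
its profit as a difference $\beta(S)-\gamma(S)$ of two weighted influence
functions of the seed set $S$, and optimized it by heuristics. The best
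worst-case guarantee available treats $\beta$ and $\gamma$ as arbitrary
submodular functions and loses a factor $O(\sqrt n\log n)$ on $n$ users. We
reduce the loss to a polylogarithm. On every directed network and under every
triggering model, one minimum cut yields a profit of at least
$\beta(S)-O(\log n\log(1/\varepsilon))\gamma(S)$ for all $S$, up to
$\varepsilon$ times the total node weight. The same bound is attainable under
every decreasing cascade model. Under the Linear Threshold model the loss is
constant: a linear program yields $\beta(S)/(2e)-\gamma(S)$. Some loss is
necessary unless P=NP, under both the Independent Cascade and Linear Threshold
models. The general bound rests on a gluing inequality for triggering models,
whose logarithmic factor we show to be optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}
Viral marketing campaigns are often run by the provider of an Online Social
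Network (OSN), which knows the network and can show an advertisement to any
user. Each activated user earns the provider a commission. The same user also
consumes resources by passing the advertisement on. Since a cascade cannot be
recalled once it has started, the provider has to choose seeds that lead to
profitable users and stay away from costly ones.

Tang, Tang and Yuan \cite{TTY} formalized this task as maximizing
$\phi(S)=\beta(S)-\gamma(S)$, the expected benefit of the activated users less
their expected cost. They gave a pruning rule, search heuristics, and bounds
that assess a solution once it has been found. They did not pursue a
worst-case guarantee, because a general difference of submodular functions is
inapproximable \cite{IB}. Even the weaker goal of earning
$\alpha\beta(S)-\gamma(S)$ is known in general only for
$\alpha=\Omega(1/(\sqrt n\log n))$ \cite{PHWV}. It was left open whether the
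provider's problem is as hard as the general one.

We show that it is much easier. Our results hold on all directed networks,
including those with cycles.
\begin{itemize}
\item Under every triggering model and every decreasing cascade model, we
compete with the full benefit of any seed set, at $O(\log^2n)$ times its cost
and with an inverse polynomial additive error (Theorem~\ref{thm:cut}). These
two families include the Independent Cascade (IC) and Linear Threshold (LT)
models.
\item Under LT, we achieve $\alpha=1/(2e)$ (Theorem~\ref{thm:lp}). Moreover, a
single seed attains $1/e$ of the best benefit-to-cost ratio
(Corollary~\ref{cor:single}).
\item Under both IC and LT, the factors cannot be brought arbitrarily close to
one. Under IC, it is NP-hard to decide whether a positive profit is possible
(Theorem~\ref{thm:hard}).
\end{itemize}

The structure that we exploit is that $\beta$ and $\gamma$ come from the same
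cascade, and that any user who carries benefit can be seeded directly. If an
optimal campaign reaches every member of a group with probability $q$, the
provider can instead seed the whole group with probability $q$. This collects
the same benefit from the group. The difficulty is to bound the cost. It is
tempting to join a cascade from the seeds to the group with a cascade from the
group to a costly user. On a network with cycles, however, the two cascades
use the same random choices, and the bound that this suggests is false. We
prove that it is true up to a logarithmic factor, and that this factor is
needed.

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} gives the
algorithms, Section~\ref{sec:analysis} their guarantees, and
Section~\ref{sec:hard} the hardness results. Section~\ref{sec:concl} lists
what remains open. Proofs are in the appendix.

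\section{Related Work}\label{sec:related}
\textbf{Influence Maximization.}
Kempe et al. \cite{KKT03,KKT05} proved that the influence spread is submodular
under the triggering and decreasing cascade models. Mossel and Roch \cite{MR}
extended this to all submodular threshold functions. We estimate costs by the
reverse sampling method of Borgs et al. \cite{BBCL}.

\textbf{Profit Maximization.}
When the cost is a sum of seed prices, one can earn
$(1-1/e)\beta(S)-\gamma(S)$ up to a small error \cite{SVW}. The propagation
cost of \cite{TTY} is not of this form. The closest algorithmic work is by
Abebe et al. \cite{AAK}. They solve the problem exactly by a minimum cut for a
deterministic cascade, and they ask about probabilistic ones. Chen et al.
\cite{CLFC} study a ratio objective for limiting the influence on vulnerable
users.

\textbf{Submodular Optimization.}
The ratio of two monotone submodular functions can be approximated within
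$O(\sqrt n\log n)$, which is tight up to logarithms for value oracles
\cite{BIWB}. Perrault et al. \cite{PHWV} transfer this bound to differences.
They also give a bound in terms of the curvature of the cost, which is vacuous
at curvature one. We know of no better worst-case bound for the provider's
problem. Replacing one of the two functions by a modular bound is a standard
heuristic step \cite{NB,IB}, and our cut network is the classical one for
maximum closure \cite{Picard}. Our contribution is to prove that two
particular modular bounds lose little on cascades.

\textbf{Percolation.}
For undirected percolation, Theorem~\ref{thm:glue} holds with factor one. This
was conjectured by Kozma and Nitzan \cite{KN} and proved in 2026; see
\cite{Gouere,Jorritsma} for proofs and attribution. The factor one fails on
directed networks, and our proofs do not use that result.

\section{Problem Formulation}\label{sec:problem}
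\subsection{Preliminaries}
An OSN is a directed graph on a set $V$ of $n$ nodes. For a random outcome $g$
of the diffusion, $V_g(S)\supseteq S$ is the set activated by the seeds $S$.
We write
\[
x_v(S)=\Pr[v\in V_g(S)].
\]

In a \emph{triggering model} \cite{KKT03}, each node $z$ independently draws a
set $N(z)$ of in-neighbors from an arbitrary distribution, which we assume can
be sampled in polynomial time. The edges from $N(z)$ to $z$ are \emph{live},
and $V_g(S)$ is the set reachable from $S$ by live paths. The \emph{reverse
reachable (RR) set} $R_v$ consists of the nodes with a live path to $v$,
including $v$ itself. Thus $x_v(S)=\Pr[R_v\cap S\ne\emptyset]$. Under IC the
in-neighbors join $N(z)$ independently. Under LT we have $|N(z)|\le1$.

We describe a \emph{decreasing cascade model} in its threshold form
\cite{KKT05}. Each node $z$ has an efficiently computable monotone set
function $f_z$ with values in $[0,1]$ and $f_z(\emptyset)=0$. It draws an
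independent threshold $\eta_z$ uniformly from $(0,1]$, and becomes active once
the active set $A$ satisfies $f_z(A)\ge\eta_z$. The success probability
\begin{equation}\label{eq:dc}
\frac{f_z(A\cup\{u\})-f_z(A)}{1-f_z(A)}
\end{equation}
of an attempt by $u\notin A$ must be nonincreasing in $A$ wherever it is
defined. Then every $f_z$ is submodular, and hence so is every $x_v$
\cite{MR}. IC belongs to both families.

\subsection{The Profit Maximization Problem}
Each node has a benefit $b(v)\ge0$ and a cost $c(v)\ge0$. As in \cite{TTY},
any set may be seeded, and
\[
\beta(S)=\sum_vb(v)x_v(S),\qquad\gamma(S)=\sum_vc(v)x_v(S).
\]
The profit is $\phi(S)=\beta(S)-\gamma(S)$. Put $b(T)=\sum_{u\in T}b(u)$, and
define $c(T)$ likewise. Let $\Upsilon_b=b(V)$, $\Upsilon_c=c(V)$ and
$\Upsilon=\Upsilon_b+\Upsilon_c$. We assume $\Upsilon_b,\Upsilon_c>0$, since
the problem is otherwise trivial.

\begin{definition}\label{def:approx}
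A seed set $S^o$ is an \emph{$(\alpha,\Lambda)$-approximation with error
$\Delta$} if, for all $S\subseteq V$,
\[
\phi(S^o)\ge\alpha\beta(S)-\Lambda\gamma(S)-\Delta.
\]
For a random $S^o$, the guarantee holds \emph{in expectation} if
$\E[\phi(S^o)]$ satisfies these inequalities.
\end{definition}

For $\Lambda\ge1$, a $(1,\Lambda)$-approximation is also a
$(1/\Lambda,1)$-approximation with the same error. To see this, average the
inequalities for $S$ and $\emptyset$ with weights $1/\Lambda$ and
$1-1/\Lambda$. The second form is the one used in \cite{PHWV}.

\begin{example}\label{ex:star}
Let $n-1$ nodes have benefit $1$ and cost $0$. Each activates with certainty a
common node of benefit $0$ and cost $2$. The pruning rule of \cite{TTY}
removes nothing. Every single seed loses money, so both search heuristics of
\cite{TTY} return $\emptyset$. Seeding all nodes has benefit $n-1$ and cost
$2$. These heuristics therefore need $\Lambda=\Omega(n)$.
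\end{example}

\section{Seed Selection Algorithms}\label{sec:alg}
\subsection{Minimum Cut for Triggering Models}
Algorithm~\ref{alg:cut} counts only the benefit of the seeds themselves, but
charges the cost of the whole cascade. It estimates $\gamma(T)$ by
\[
\tilde\gamma(T)=\frac{\Upsilon_c}{\theta}\,
\big|\{j:R^j\cap T\ne\emptyset\}\big|.
\]
The cheapest cut whose source side meets $V$ in $T$ has capacity
$\Upsilon_b-b(T)+\tilde\gamma(T)$. The output therefore maximizes
$b(T)-\tilde\gamma(T)$.

\begin{algorithm}[t]\small
\caption{CutSeed$(\varepsilon,\delta)$}\label{alg:cut}
$\theta\leftarrow\lceil2\varepsilon^{-2}\ln(2^{n+1}/\delta)\rceil$\;
draw independent RR sets $R^1,\dots,R^\theta$, each rooted at $v$ with
probability $c(v)/\Upsilon_c$\;
add an arc of capacity $b(u)$ from a source to each $u\in V$\;
add an arc of infinite capacity from $u$ to a new vertex $j$ whenever
$u\in R^j$\;
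add an arc of capacity $\Upsilon_c/\theta$ from each $j$ to a sink\;
\Return the nodes of $V$ on the source side of a minimum cut\;
\end{algorithm}

\subsection{Linear Program for the LT Model}
Under LT we take the opposite approach. We keep the propagated benefit and
charge each seed as if it acted alone. Define the matrix $K$ by
$K(v,s)=x_v(\{s\})$, so that $K(s,s)=1$. For a vector $\mu\ge0$ on $V$,
\[
(K\mu)(v)=\E[\mu(R_v)],\quad\text{where }\mu(R)=\sum_{s\in R}\mu_s.
\]
Algorithm~\ref{alg:lp} uses $K\mu$ in place of the activation probabilities.
Its constraint keeps the seeds sparse enough for this to be accurate within a
factor of about two.

\begin{algorithm}[t]\small
\caption{SparseSeed$(\varepsilon,\delta)$}\label{alg:lp}
$\rho\leftarrow\varepsilon/3$\;
estimate $K$ by $\tilde K$, from
$\lceil n^2\ln(2n^2/\delta)/(2\rho^2)\rceil$ RR sets per root\;
find $\mu\in[0,1]^V$ that maximizes
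$\sum_v\big(b(v)/2-c(v)\big)(\tilde K\mu)(v)$ subject to
$(\tilde K\mu)(v)\le1+\rho$ for all $v$\;
\Return a set that contains each $s$ independently with probability $\mu_s$\;
\end{algorithm}

\subsection{Discussions}\label{sec:disc}
\textbf{Time Complexity:}
CutSeed needs $O((n+\log(1/\delta))/\varepsilon^2)$ RR sets and one maximum
flow on a network whose size is linear in their total size. SparseSeed needs
polynomially many RR sets and one linear program in $n$ variables. Neither
algorithm evaluates an influence function exactly.

\textbf{Diffusion Models:}
A decreasing cascade model need not have RR sets. There we minimize the
submodular function $F=\gamma-b$ through its Lov\'asz extension
\[
\hat F(y)=\int_0^1F(\{u:y_u\ge\lambda\})\,d\lambda,\qquad y\in[0,1]^V.
\]
We run $\lceil n/\varepsilon^2\rceil$ steps of projected stochastic
subgradient descent and let $y$ be the average iterate. We then return
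$\{u:y_u\ge\lambda\}$ for a uniform $\lambda\in(0,1)$. We call this variant
GradSeed.

\section{Performance Analysis}\label{sec:analysis}
\subsection{A Gluing Inequality}
Throughout, let
\[
L=\begin{cases}
e(2+\ln n)&\text{for triggering models},\\
1+\ln n&\text{for decreasing cascade models}.
\end{cases}
\]

\begin{theorem}\label{thm:glue}
Let $S,T\subseteq V$, and suppose that $x_u(S)\ge q>0$ for every $u\in T$.
Then, for every node $v$,
\[
q\,x_v(T)\le L\,x_v(S).
\]
\end{theorem}

For triggering models, the proof explores $R_v$ one node at a time. If $u$
belongs to $R_v$, the explored set eventually blocks every route from $S$ to
$u$. A live route that meets $R_v$ also activates $v$. So, as long as $v$ is
unlikely to be activated, it is exponentially unlikely that the exploration
blocks all the routes to $u$. A union bound over $T$ then costs a logarithm.
The next example shows that the logarithm cannot be removed.

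\begin{example}\label{ex:tree}
Take a complete binary tree of depth $d$ with root $v$ and leaf set $T$. Add a
node $s$ with $N(s)=\emptyset$, so that $n=2^{d+1}$, and let $S=\{s\}$. The
triggering set of an internal node is one uniformly chosen child. That of a
leaf contains all its ancestors, and contains $s$ with probability $1/d$.

The set $R_v$ contains exactly one leaf, so $x_v(T)=1$ and $x_v(S)=1/d$. Now
consider a leaf $u$. Each of its $d$ ancestors chooses the child leading away
from $u$ with probability $1/2$, and each such choice puts a different leaf
into $R_u$. Hence $x_u(S)\ge1-(1-\frac1{2d})^d>1/3$. The factor in
Theorem~\ref{thm:glue} must therefore be at least $d/3=\Omega(\log n)$.
\end{example}

\subsection{Guarantee for General Models}
We compare a seed set $S$ with its level sets
$T_\lambda=\{u:x_u(S)\ge\lambda\}$.

\begin{lemma}\label{lem:level}
For every $S$ and every $\lambda_0\in(0,1]$,
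\begin{align*}
\int_0^1b(T_\lambda)\,d\lambda&=\beta(S),\\
\int_0^1\gamma(T_\lambda)\,d\lambda
&\le L\ln(1/\lambda_0)\,\gamma(S)+\lambda_0\Upsilon_c.
\end{align*}
\end{lemma}

This gives the main result.

\begin{theorem}\label{thm:cut}
Let $\varepsilon\in(0,1/e]$ and $\Lambda=L\ln(1/\varepsilon)$.
\begin{enumerate}
\item Under any triggering model, with probability at least $1-\delta$,
CutSeed returns a $(1,\Lambda)$-approximation with error
$2\varepsilon\Upsilon_c$.
\item Under any decreasing cascade model, GradSeed returns a
$(1,\Lambda)$-approximation in expectation, with error
$2\varepsilon\Upsilon$.
\end{enumerate}
\end{theorem}

The factor $\Lambda$ is $O(\log n)$ for fixed $\varepsilon$, and
$O(\log^2n)$ for $\varepsilon=n^{-O(1)}$. For the benefit-to-cost ratio, the
additive error disappears when costs are not too small.

\begin{corollary}\label{cor:ratio}
Consider a triggering model in which $\gamma(\{s\})\ge\Upsilon_c/M$ for all
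$s$, for a given $M\ge3$. With probability at least $1-\delta$, the ratio
$\max_{S\ne\emptyset}\beta(S)/\gamma(S)$ can be approximated within a factor
$6(1+L\ln M)$, in time polynomial in the input size, $M$ and
$\log(1/\delta)$.
\end{corollary}

For example, the factor is $O(\log^2n)$ when all costs lie between $1$ and
$n^{O(1)}$.

\subsection{Constant Factor for the LT Model}
Under LT, both logarithms can be avoided. The reason is that $R_v$ is a single
walk, which runs into its own past at most once.

\begin{lemma}\label{lem:walk}
Under LT, let $\mu\ge0$ and $h=K\mu$. For every node $v$:
\begin{enumerate}
\item[(a)] If $h\le1$ on the support $U$ of $\mu$, then $h(v)\le x_v(U)$.
\item[(b)] $x_v(\{u:h(u)\ge1\})\le e\,h(v)$.
\item[(c)] If $\mu\le1$ and $T$ contains each $s$ independently with
probability $\mu_s$, then
\[
\frac{h(v)}{1+\max_uh(u)}\le\E[x_v(T)]\le h(v).
\]
\end{enumerate}
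\end{lemma}

It follows that every campaign is close to a weighted sum of single-seed
campaigns, at all nodes simultaneously.

\begin{theorem}\label{thm:single}
Under LT, for every $S\subseteq V$ there is a vector $\mu\in[0,1]^V$ supported
on $S$ such that, for all $v$,
\[
\frac{x_v(S)}{e}\le\sum_{s\in S}\mu_s\,x_v(\{s\})\le x_v(S).
\]
\end{theorem}

The vector $\mu$ is an analogue of the equilibrium measure of a transient
Markov chain, which represents hitting probabilities exactly \cite{KSK}. The
LT walk is not Markov, because it stops when it revisits a node.

\begin{theorem}\label{thm:lp}
Under LT, with probability at least $1-\delta$ over the sampled RR sets,
SparseSeed returns a $(1/(2e),1)$-approximation in expectation, with error
$\varepsilon\Upsilon$.
\end{theorem}

\begin{corollary}\label{cor:single}
Under LT with positive costs, every nonempty $S$ contains a node $s$ with
\[
\frac{\beta(\{s\})}{\gamma(\{s\})}\ge\frac1e\cdot\frac{\beta(S)}{\gamma(S)}.
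\]
\end{corollary}

Under IC, in contrast, single seeds can lose a factor $\Omega(n)$ in this
ratio, as Example~\ref{ex:star} shows.

\section{Hardness}\label{sec:hard}
The inapproximability result of \cite{IB} concerns arbitrary submodular
functions, so it does not establish hardness for cascades. We give a direct
reduction.

\begin{theorem}\label{thm:hard}
There is a constant $\varepsilon_0>0$ such that, under IC and also under LT,
it is NP-hard to find a set $S^o$ with
$\phi(S^o)\ge\max_S\phi(S)-\varepsilon_0\Upsilon$. Under IC it is also NP-hard
to decide whether $\max_S\phi(S)>0$. These statements hold even when all
strongly connected components have at most three nodes and $\phi$ can be
evaluated exactly in polynomial time.
\end{theorem}

Thus, unless P=NP, no polynomial-time algorithm guarantees a positive fraction
of the optimal profit under IC. This is why Definition~\ref{def:approx} weighs
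benefit and cost separately. Since $\beta(S)+\gamma(S)\le\Upsilon$, it is also
NP-hard to find a $(1-\varepsilon_0/2,1+\varepsilon_0/2)$-approximation with
error $\varepsilon_0\Upsilon/2$. In particular, Theorem~\ref{thm:lp} is
optimal up to the value of its constant, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Conclusion}\label{sec:concl}
The provider's profit can be approximated with a polylogarithmic loss on every
directed network, under all triggering and decreasing cascade models, and with
a constant loss under LT. General submodular functions require a polynomial
loss.

Two gaps remain. For IC and for general triggering models, we do not determine
whether a constant loss is achievable. Example~\ref{ex:tree} limits the gluing
inequality, but it is not a computational lower bound. Our proofs also do not
cover arbitrary submodular threshold functions.

\section*{APPENDIX}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:glue} for triggering models]
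Assume $T\ne\emptyset$.

\emph{Exploration.} Start with $W_0=\emptyset$. At step $t$, look for a node
outside $W_t$ in $\{v\}\cup\bigcup_{z\in W_t}N(z)$. If there is one, add the
first such node in a fixed order to $W_t$ to form $W_{t+1}$, and reveal its
triggering set. Otherwise put $W_{t+1}=W_t$. Then $W_n=R_v$.

Let $\F_t$ record $W_t$ and the triggering sets of its nodes. The set
$W_{t+1}$ is $\F_t$-measurable. Given $\F_t$, the triggering sets outside
$W_t$ are independent and have their original laws. The process
\[
X_t=\Pr[R_v\cap S\ne\emptyset\mid\F_t]
\]
is a nonnegative martingale with $X_0=x_v(S)$.

\emph{Blocked routes.} Fix $u\in T$. For $W\subseteq V$, let $B(W)$ be the
event that some live path from $S$ to $u$ has no node in $W$, endpoints
included. Put $p(W)=\Pr[B(W)]$. The event $B(W)$ depends only on the
triggering sets outside $W$, so $\Pr[B(W_t)\mid\F_t]=p(W_t)$. The function $p$
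is nonincreasing, $p(\emptyset)=x_u(S)$, and $p(W)=0$ when $u\in W$.

For $0\le t<n$, let $d_t=p(W_t)-p(W_{t+1})$. This is nonnegative and
$\F_t$-measurable. If $B(W_t)$ occurs and $B(W_n)$ does not, then a live path
from $S$ meets $R_v$, and so $S$ activates $v$. Therefore
\begin{equation}\label{eq:potential}
\E\Big[\sum_{j\ge t}d_j\,\Big|\,\F_t\Big]
=\Pr[B(W_t)\setminus B(W_n)\mid\F_t]\le X_t.
\end{equation}

\emph{Moments.} We use the standard energy argument for increasing processes
\cite{Garsia}. Fix $a>0$ and let $G_t=\{\max_{j\le t}X_j\le a\}$. Put
$\bar d_t=d_t\one_{G_t}$ and $D_t=\sum_{j=t}^{n-1}\bar d_j$, so that $D_n=0$.
The events $G_t$ decrease with $t$, so \eqref{eq:potential} gives
\[
\E[D_t\mid\F_t]\le X_t\one_{G_t}\le a.
\]
We claim that, for all integers $k\ge1$ and all $t$,
\begin{equation}\label{eq:moment}
\E[D_t^k\mid\F_t]\le k!\,a^{k-1}\,\E[D_t\mid\F_t].
\end{equation}
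This is trivial for $k=1$. For $k\ge2$,
\[
D_t^k=\sum_{j=t}^{n-1}(D_j^k-D_{j+1}^k)
\le k\sum_{j=t}^{n-1}\bar d_jD_j^{k-1}.
\]
Condition the $j$th term on $\F_j$. The factor $\bar d_j$ is
$\F_j$-measurable, and $\E[D_j^{k-1}\mid\F_j]\le(k-1)!\,a^{k-1}$ by induction.
This proves \eqref{eq:moment}.

\emph{Union bound.} If $G_n$ occurs and $u\in R_v$, then
$D_0=p(\emptyset)-p(R_v)\ge q$. By Markov's inequality and \eqref{eq:moment},
\[
\Pr[G_n,\ u\in R_v]\le k!\,a^{k-1}x_v(S)/q^k.
\]
The event $G_n$ does not depend on $u$. By Doob's maximal inequality, it fails
with probability at most $x_v(S)/a$. Summing over $u\in T$ gives
\[
x_v(T)\le\frac{x_v(S)}{a}\Big(1+|T|\,k!\,(a/q)^k\Big).
\]
Choose $k=\lfloor\ln n\rfloor+1$ and $a=q\,(|T|\,k!)^{-1/k}$. Then
$q\,x_v(T)\le2(|T|\,k!)^{1/k}x_v(S)$. Since $|T|^{1/k}\le e$ and
$(k!)^{1/k}\le(k+1)/2$, the factor is at most $e(k+1)\le e(2+\ln n)$.
\end{IEEEproof}

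\begin{IEEEproof}[Proof of Theorem~\ref{thm:glue} for decreasing cascades]
Let $Y$ and $B$ be disjoint sets with $f_z(Y)<1$. Add the elements of $B$ one
at a time, starting from $Y$ and starting from $\emptyset$. By
\eqref{eq:dc}, each attempt is at least as likely to fail in the first case as
in the second. Multiplying the failure probabilities gives
\begin{equation}\label{eq:residual}
\frac{f_z(Y\cup B)-f_z(Y)}{1-f_z(Y)}\le f_z(B).
\end{equation}

Condition on $V_g(S)=Y$. The thresholds of the nodes $z\notin Y$ are then
independent and uniform on $(f_z(Y),1]$. Define an outcome $g'$ by
\[
\eta'_z=\frac{\eta_z-f_z(Y)}{1-f_z(Y)}\quad\text{for }z\notin Y,
\]
with fresh uniform thresholds on $Y$. Given $Y$, the outcome $g'$ has the
original law.

Fix $A\subseteq T$, and run the cascade in $g$ from $Y\cup A$. It ends at
$V_g(S\cup A)$. Suppose that it activates a new node $z$ when the active set
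is $Y\cup B$, with $B\cap Y=\emptyset$. Then $\eta'_z\le f_z(B)$ by
\eqref{eq:residual}. Induction along the order of activation shows that
$V_g(S\cup A)\setminus Y\subseteq V_{g'}(A\setminus Y)$. Averaging over $Y$
gives
\[
x_v(A)\le x_v(S\cup A)\le x_v(S)+\E[x_v(A\setminus Y)].
\]
By submodularity,
\[
x_v(A)-x_v(A\setminus Y)
\ge\sum_{u\in A\cap Y}\big(x_v(A)-x_v(A\setminus\{u\})\big).
\]
Each $u\in A$ lies in $Y$ with probability at least $q$. Hence
\[
x_v(S)\ge q\sum_{u\in A}\big(x_v(A)-x_v(A\setminus\{u\})\big).
\]
Let $\bar x_k$ be the mean of $x_v(A)$ over the $k$-element subsets $A$ of
$T$. Averaging the last inequality gives
$q(\bar x_k-\bar x_{k-1})\le x_v(S)/k$. Sum this over $k=1,\dots,|T|$, using
$\bar x_0=0$ and $\sum_{k\le n}1/k\le1+\ln n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:level}]
A node $u$ lies in $T_\lambda$ exactly when $\lambda\le x_u(S)$. This gives
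the identity. Apply Theorem~\ref{thm:glue} with $T=T_\lambda$ and $q=\lambda$,
multiply by $c(v)$, and sum over $v$. This gives
$\gamma(T_\lambda)\le L\gamma(S)/\lambda$. Use this bound for
$\lambda\ge\lambda_0$, and use $\gamma(T_\lambda)\le\Upsilon_c$ for
$\lambda<\lambda_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cut}]
Let $P=\max_T\big(b(T)-\gamma(T)\big)$. A maximum is at least an average, so
Lemma~\ref{lem:level} with $\lambda_0=\varepsilon$ gives
\begin{equation}\label{eq:P}
P\ge\beta(S)-\Lambda\gamma(S)-\varepsilon\Upsilon_c\quad\text{for all }S.
\end{equation}
Seeds are always active, so $\phi(S^o)\ge b(S^o)-\gamma(S^o)$ for every $S^o$.

For part 1, apply Hoeffding's inequality and a union bound over all $2^n$
sets. With probability at least $1-2^{n+1}e^{-\theta\varepsilon^2/2}\ge
1-\delta$,
\begin{equation}\label{eq:uniform}
|\tilde\gamma(T)-\gamma(T)|\le\varepsilon\Upsilon_c/2\quad\text{for all }T.
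\end{equation}
The output $S^o$ maximizes $b-\tilde\gamma$. Hence
$\phi(S^o)\ge P-\varepsilon\Upsilon_c$, and \eqref{eq:P} gives the claim.

For part 2, recall from \cite{Lovasz} that $\hat F$ is convex and has minimum
$\min F=-P$. A subgradient at $y$ is the vector of marginal values of $F$ when
the nodes are added in decreasing order of $y$. Draw one outcome $g$ and take
the corresponding marginal values of $T\mapsto c(V_g(T))-b(T)$. This is an
unbiased estimate of the subgradient. Since $V_g$ is monotone, its $\ell_1$
norm is at most $\Upsilon$, and so is its Euclidean norm.

On a convex domain of diameter $D$, with unbiased subgradients of norm at most
$\Upsilon$, the average of $r$ projected steps of size
$D/(\Upsilon\sqrt r)$ has expected error at most $D\Upsilon/\sqrt r$
\cite[Ch.~14]{SSBD}. Here $D=\sqrt n$ and $r\ge n/\varepsilon^2$. Thus
$\E[F(S^o)]=\E[\hat F(y)]\le-P+\varepsilon\Upsilon$, and \eqref{eq:P} again
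gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:ratio}]
Let $S$ attain the best ratio $r^*$, and put $\Lambda'=1+L\ln M$. Since
$\Upsilon_c/M\le\gamma(S)$, Lemma~\ref{lem:level} with $\lambda_0=1/M$ gives
$\int_0^1\gamma(T_\lambda)\,d\lambda\le\Lambda'\gamma(S)$. Hence some nonempty
level set $T$ has $b(T)/\gamma(T)\ge r^*/\Lambda'$.

Sample as in CutSeed with $\varepsilon=1/M$. On the event \eqref{eq:uniform},
we have $\gamma/2\le\tilde\gamma\le3\gamma/2$ on all nonempty sets. The
maximum of $b/\tilde\gamma$ then lies between $\Upsilon_b/\Upsilon_c$ and
$2M\Upsilon_b/\Upsilon_c$. For a given $r$, one minimum cut finds a set with
$b(T)>r\tilde\gamma(T)$ if there is one. Start from
$r=\Upsilon_b/(2\Upsilon_c)$ and keep doubling $r$. After $O(\log M)$ cuts, we
obtain a set $S^o$ that maximizes $b/\tilde\gamma$ within a factor of two.
Then
\[
\frac{\beta(S^o)}{\gamma(S^o)}
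\ge\frac{b(S^o)}{2\tilde\gamma(S^o)}
\ge\frac14\max_{T\ne\emptyset}\frac{b(T)}{\tilde\gamma(T)}
\ge\frac{r^*}{6\Lambda'}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:walk}]
Under LT, $R_v$ is a walk $z_0=v,z_1,\dots,z_\ell$ on distinct nodes, with
$N(z_t)=\{z_{t+1}\}$ for $t<\ell$. At its end, either $N(z_\ell)=\{z_J\}$ for
some $J<\ell$, or $N(z_\ell)=\emptyset$. In the second case put $J=\infty$.
Let $\F_t$ record the walk up to its arrival at $z_t$, before $N(z_t)$ is
revealed. On $\{t\le\ell\}$ put
\[
Z_t=\E[\mu(\{z_t,\dots,z_\ell\})\mid\F_t].
\]
We first show that
\begin{equation}\label{eq:walk}
Z_t\le h(z_t)\le Z_t+\E[h(z_J)\one_{J<t}\mid\F_t].
\end{equation}
Resample the triggering sets of $z_0,\dots,z_{t-1}$. Given $\F_t$, the new
outcome has the original law, so the new walk from $z_t$ has expected
$\mu$-mass $h(z_t)$. This walk begins with $z_t,\dots,z_\ell$, which gives the
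left inequality. If $J\ge t$, it ends there. If $J<t$, it continues from
$z_J$. Given the whole old walk and $N(z_\ell)$, the triggering sets of the
new outcome outside $\{z_t,\dots,z_\ell\}$ are independent with their original
laws. The continuation is therefore an ordinary walk from $z_J$, cut short if
it enters $\{z_t,\dots,z_\ell\}$. Its expected mass is at most $h(z_J)$. This
proves \eqref{eq:walk}.

(a) Let $\tau$ be the first time that the walk visits $U$. No mass is
collected before $\tau$, and $Z_\tau\le h(z_\tau)\le1$. Hence
$h(v)=\E[Z_\tau\one_{\tau<\infty}]\le x_v(U)$.

(b) For $\lambda\in(0,1]$, let $\tau$ be the first $t$ with
$h(z_t)\ge\lambda$. By \eqref{eq:walk},
\[
\E\big[(\lambda-h(z_J)\one_{J<\tau})\one_{\tau<\infty}\big]
\le\E[Z_\tau\one_{\tau<\infty}]\le h(v).
\]
The integrand on the left is nonnegative, because $h(z_J)<\lambda$ when
$J<\tau$. We may therefore restrict it to the event $\mathcal E$ that the walk
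meets $\{u:h(u)\ge1\}$, on which $\tau<\infty$. Put
$y=\max\{h(z_t):t\le\min(J,\ell)\}$. If $J<\tau$, then $h(z_J)\le y<\lambda$.
Hence
\begin{equation}\label{eq:levels}
\E\big[(\lambda-y\one_{y<\lambda})\one_{\mathcal E}\big]\le h(v).
\end{equation}
Neither $y$ nor $\mathcal E$ depends on $\lambda$. Take
$\lambda=\min\{1,1/(e\zeta)\}$, where $\zeta$ is uniform on $(0,1)$ and
independent of the walk. Then $\E[\lambda]=2/e$, and $y\Pr[\lambda>y]\le1/e$
for every fixed $y\ge0$. Averaging \eqref{eq:levels} over $\lambda$ gives
$\Pr[\mathcal E]/e\le h(v)$.

(c) We have $h(v)=\E[|R_v\cap T|]$, which gives the upper bound. For the lower
bound, reveal the walk together with the membership of its nodes in $T$, and
stop at the first node $z_\tau\in T$. The conditional expected number of later
nodes in $T$ is at most $Z_\tau\le\max_uh(u)$. Thus
$h(v)\le(1+\max_uh(u))\Pr[R_v\cap T\ne\emptyset]$.
\end{IEEEproof}

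\begin{IEEEproof}[Proof of Theorem~\ref{thm:single}]
Consider the continuous map of $[0,1]^S$ into itself whose $s$th coordinate is
\[
\max\Big\{0,\ 1-\sum_{s'\in S\setminus\{s\}}K(s,s')\mu_{s'}\Big\}.
\]
By Brouwer's theorem it has a fixed point $\mu$. Extend $\mu$ by zero and put
$h=K\mu$. Since $K(s,s)=1$, we have $h(s)\ge1$ for all $s\in S$, with equality
when $\mu_s>0$. Lemma~\ref{lem:walk}(a) gives $h(v)\le x_v(S)$, and
Lemma~\ref{lem:walk}(b) gives $x_v(S)\le e\,h(v)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lp}]
By Hoeffding's inequality, with probability at least $1-\delta$ every entry of
$\tilde K$ is within $\rho/n$ of the corresponding entry of $K$. Then
$\|\tilde K\nu-K\nu\|_\infty\le\rho$ for all $\nu\in[0,1]^V$.

Fix $S$, and let $\nu$ be the vector given by Theorem~\ref{thm:single}. Since
$K\nu\le1$, it is feasible for the linear program. Let $\mu$ be the computed
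optimum, and put $h=K\mu$. Replacing $\tilde K$ by $K$ changes each objective
value by at most $\rho\Upsilon$. Therefore
\[
\sum_v\Big(\frac{b(v)}2-c(v)\Big)h(v)
\ge\frac{\beta(S)}{2e}-\gamma(S)-2\rho\Upsilon.
\]
We also have $h\le1+2\rho$. Lemma~\ref{lem:walk}(c) gives
\[
h(v)\ge\E[x_v(S^o)]\ge\frac{h(v)}{2+2\rho}\ge\frac{h(v)}2-\rho.
\]
Hence $\E[\phi(S^o)]\ge\beta(S)/(2e)-\gamma(S)-3\rho\Upsilon$, and
$3\rho=\varepsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:single}]
Theorem~\ref{thm:single} gives $\sum_s\mu_s\beta(\{s\})\ge\beta(S)/e$ and
$0<\sum_s\mu_s\gamma(\{s\})\le\gamma(S)$. The ratio of these two sums is at
most $\max_{s\in S}\beta(\{s\})/\gamma(\{s\})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
For some $\varepsilon_1>0$, it is NP-hard to approximate minimum vertex cover
in cubic graphs within a factor $1+\varepsilon_1$ \cite{AK}. Let $H$ be a
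cubic graph with $r$ vertices and $m=3r/2$ edges. Its minimum vertex cover has
some size $\kappa\ge r/2$.

Create a node $s_i$ for each vertex $i$ of $H$. For each edge $\{i,j\}$,
create a gadget with three new nodes $a_1,a_2,o$ and the arcs
\[
s_i\to a_1,\quad s_j\to a_2,\quad
a_1\rightleftarrows o,\quad a_2\rightleftarrows o.
\]
The gadget is adapted from the small directed graph on which the inequality of
\cite{KN} is known to fail. We specify net weights $w$, and set
$b=\max\{w,0\}$ and $c=\max\{-w,0\}$.

Let $I$ be the set of vertices $i$ for which $s_i$ is seeded. Once $I$ is
fixed, the gadgets can be optimized separately. For a given gadget, let
$\xi_1,\xi_2\in\{0,1\}$ indicate whether $i\in I$ and $j\in I$.

\emph{IC.} Give the two arcs into $o$ probability $1/2$, and all other arcs
probability $1$. Set $w(s_i)=1$, $w(a_1)=w(a_2)=6$ and $w(o)=-16$. If $o$ is
seeded, the gadget earns $-4$. Otherwise, call $a_k$ \emph{on} if it is seeded
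or $\xi_k=1$. With zero, one or two nodes on, the gadget earns respectively
\[
0,\qquad6+\tfrac12(6-16)=1,\qquad12-\tfrac34\cdot16=0.
\]
Its best value is thus $1-\xi_1\xi_2$. The best total profit given $I$ is
$m+|I|-m_I$, where $m_I$ counts the edges of $H$ inside $I$. The complement of
$I$, together with one endpoint of each such edge, is a vertex cover of size
at most $r-|I|+m_I$. So the optimal profit is $m+r-\kappa$, and it is attained
when $I$ is a maximum independent set. Any seed set within $\Delta$ of this
optimum yields a vertex cover of size at most $\kappa+\Delta$.

\emph{LT.} Let each gadget node choose each of its two in-neighbors with
probability $1/2$. Set $w(s_i)=-1$, $w(a_1)=w(a_2)=8$ and $w(o)=-12$.
Following the reverse walks gives these activation probabilities:
\[
\renewcommand{\arraystretch}{1.3}\setlength{\arraycolsep}{3pt}
\begin{array}{c|ccc|c}
\text{seeds}&x_{a_1}&x_{a_2}&x_o&\text{profit}\\\hline
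\emptyset&\frac{\xi_1}2+\frac{\xi_2}8&\frac{\xi_2}2+\frac{\xi_1}8&
\frac{\xi_1+\xi_2}4&2\xi_1+2\xi_2\\
\{a_1\}&1&\frac14+\frac{\xi_2}2&\frac12+\frac{\xi_2}4&4+\xi_2\\
\{a_1,a_2\}&1&1&1&4
\end{array}
\]
Seeding $\{a_2\}$ is symmetric to seeding $\{a_1\}$, and any choice that
includes $o$ earns at most $16-12=4$. The best value of the gadget is thus
$4+\max\{\xi_1,\xi_2\}$. The best total profit given $I$ is $5m-|I|-m'_I$,
where $m'_I$ counts the edges of $H$ with no endpoint in $I$. Adding one
endpoint of each such edge to $I$ gives a vertex cover. So the optimal profit
is $5m-\kappa$, and again any seed set within $\Delta$ of it yields a vertex
cover of size at most $\kappa+\Delta$.

In both constructions $\Upsilon=r+28m=43r\le86\kappa$. The first statement
therefore holds with $\varepsilon_0=\varepsilon_1/86$.

For the second statement, take the IC construction and an integer $k\ge1$. Add
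a node of cost $m+k-1$ that every other node activates with certainty. This
lowers the profit of every nonempty seed set by $m+k-1$. A positive profit is
now possible exactly when $r-\kappa\ge k$, that is, when $H$ has an
independent set of size $k$. This is NP-hard to decide.

In all these instances, the only nontrivial strongly connected components are
the three-node gadgets, and $\phi$ can be evaluated gadget by gadget.
\end{IEEEproof}

\end{document}
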